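# The Expressive Power of Equilibrium Tables in Tree Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which sets can occur as the tables passed by the exact algorithm for two-action graphical games on trees. We show that every rectilinear curve in general position occurs, and that every step function computed by a circuit occurs on a tree of polynomial size. Nevertheless, such functions cannot be assembled into a black-box proof of PPAD-hardness along any tree with a bounded number of leaves.

## 1 INTRODUCTION

Algorithms for games on trees work by passing *tables*. The table sent from a player $U$ to a neighbor $V$ lists the pairs $(v,u)$ of mixed strategies such that, when $V$ is held at $v$, the players on $U$'s side have an equilibrium in which $U$ plays $u$. Kearns, Littman and Singh (2001) proved that with two actions per player, every table is a finite union of axis-parallel rectangles. They took the resulting exact algorithm as a sign that tree games are simpler than general ones.

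In this work, we ask the converse question: *what can a table express?* There is reason to expect a narrow answer. Payoffs are linear in each neighbor's strategy, and a tree cannot send a value along two routes and then combine the results. The usual ways of simulating arithmetic in games depend on doing exactly that.

We first show that the shape of a table is almost unrestricted. A table must connect the side $v=0$ to the side $v=1$. Conversely, take any simple rectilinear path in general position across the strip $0<u<1$, together with any further rectangles in that strip. This set is exactly the table of a tree of linear size. It follows that trees approximate the tables of arbitrary games, and we characterize the limits.

We next show that small trees have expressive tables. If a step function is computed by a Boolean circuit, its graph is exactly the table of a tree of polynomial size, even when it has exponentially many steps.

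This suggests a way to settle the long-standing question of whether exact equilibria of two-action trees are PPAD-hard to find. One would take a *core* tree, give its players whatever functions the reduction needs, and wire them into a fixed-point problem. Our last result is that no black-box reduction of this kind exists if the core has a bounded number of leaves, however long its paths are. A fixed core with cycles does suffice, so this is a precise sense in which trees are simpler. The question for unrestricted trees remains open.

## 2 RELATED WORK

Littman, Kearns and Singh (2001) proposed a polynomial-time exact algorithm for trees. Elkind, Goldberg and Goldberg (2006) showed that it is incorrect and that its natural repair takes exponential time. They also solved graphs of degree two in polynomial time and proved PPAD-completeness for bounded pathwidth. Their later paper (2007) optimizes over exact equilibria when all tables have polynomial size. Deligkas, Fearnley and Savani (2020) proved PPAD-hardness for trees with twenty actions per player, by running a program along a single long path. We know of no published converse to the rectangle theorem, and no published barrier to hardness for two-action trees.

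Datta (2003), Levy (2016), and Vigeral and Viossat (2016) prove universality theorems for equilibria with no restriction on the graph. We borrow the standard device of using one player's indifference to fix another player's strategy (Daskalakis, Goldberg and Papadimitriou 2009).

Our negative result uses the link between black-box reductions and propositional proofs developed by Buresh-Oppenheim and Morioka (2004). The closest precedent is due to Nguyen and Cook (2012), who prove the discrete Jordan curve theorem without counting when the curve is given as a sequence. We need a similar treatment of the mountain-climbing theorem (Whittaker 1966), in a form whose output can serve as its own next input.

## 3 PRELIMINARIES

Every player has two actions, and a mixed strategy is the probability of action 0. A player's *gain* $\Delta$ is the expected payoff of action 0 minus that of action 1. Up to positive scaling, the gain can be any multilinear polynomial in the neighbors' strategies.

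We freely rescale each strategy to lie in a closed interval, called the player's *range*. A best response is the top of the range if $\Delta>0$, the bottom if $\Delta<0$, and anything if $\Delta=0$. Following Kearns et al., we call a player's neighbor toward the root its *child*, and its other neighbors its *parents*.

A *gadget* is a rooted tree game whose root has one extra neighbor, held at an input value $x$. Its *table* $T(x)$ is the set of strategies played by the root in equilibrium. This set is nonempty, and we identify $T$ with its graph in the plane. When the input and the root both range over $[0,1]$, this is the table of Kearns et al. Affine changes of input and output are free.

The *filled graph* $\bar f$ of a step function $f$ is its graph together with the vertical segment at each jump. A single player with range $[0,1]$ and gain $x-\theta$ has as its table the filled graph $H_\theta$ of the unit step at $\theta$. We build everything from such players by two operations.

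**Lemma 1** *Let $T_1,\dots,T_k$ be tables, let the interval $J$ lie in the interior of a compact interval $J'$, let $c<d$, and let $\Delta(y,\vec u)$ be multilinear. Suppose that for all $x\in J'$ and $\vec u\in\prod_iT_i(x)$, both $\Delta(c,\vec u)$ and $\Delta(d,\vec u)$ are nonzero, and that $\Delta(c,\vec u)<0<\Delta(d,\vec u)$ when $x$ is an endpoint of $J'$. Then two more players give a gadget with root range $[c,d]$ whose table over $J$ is*

$$\{y\in[c,d]:\Delta(y,\vec u)=0\text{ for some }\vec u\in\textstyle\prod_iT_i(x)\}.$$

**Proof:** Give the old roots a common child with strategy $x'\in J'$ and gain $\Delta(y,\vec u)$. Its child is the new root, with strategy $y\in[c,d]$ and gain $x-x'$.

If $y=d$, then $x'\le x$. So either $x'$ is interior and $\Delta(d,\vec u)=0$, or $x'$ is the bottom of $J'$ and $\Delta(d,\vec u)\le0$. Both are excluded, and the case $y=c$ is symmetric. Hence $y$ is interior, $x'=x$, and $\Delta(y,\vec u)=0$. Conversely, these conditions make both new players indifferent. $\square$

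Taking $\Delta=y-P(\vec u)$ and $[c,d]$ large, we may apply any multilinear $P$ to tables. A table that is needed twice must be copied, and the copies choose their values independently.

**Lemma 2** *Let $T$ be a table and $c<d$. One more player gives a gadget whose table is $\{z\in(c,d):x\in T(z)\}$ whenever $\max T(c)<x<\min T(d)$.*

**Proof:** The new root has strategy $z\in[c,d]$ and gain $x-u$, where $u\in T(z)$. The gain is positive at $c$ and negative at $d$, so equilibrium holds exactly when $z$ is interior and $u=x$. $\square$

We call this *inverting* $T$. For example, let $a<b$, let $L$ be large, and consider the step function with values $-L,b,a,L$ and jumps at $0,\frac12,1$. Inverting it on $[-1,2]$ gives the following table $Z_{a,b}$ over any prescribed bounded interval.

| $x<a$ | $x=a$ | $a<x<b$ | $x=b$ | $x>b$ |
|---|---|---|---|---|
| $\{0\}$ | $\{0\}\cup[\frac12,1]$ | $\{0,\frac12,1\}$ | $[0,\frac12]\cup\{1\}$ | $\{1\}$ |

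## 4 ARBITRARY SHAPES

A rectilinear path is in *general position* if no two of its vertical segments lie on the same line. To realize such a path, we cut it into three pieces and let the three branches of $Z_{a,b}$ select among them. An affine selector will not do, since its middle branch averages the other two. A cross-ratio, however, interpolates any three distinct values and is defined by a multilinear equation.

**Lemma 3** *Let $\gamma$ be a simple rectilinear path in general position with $\ell$ vertical segments, which begins with a horizontal ray from $-\infty$ and ends with one to $+\infty$. Over any bounded interval, $\gamma$ is the table of a gadget with $O(\ell+1)$ players and degree at most 5.*

**Proof:** We use induction on $\ell$. If $\gamma$ never moves left, it is a constant plus a linear combination of tables $H_\theta$.

Otherwise, choose a point of abscissa $b$ and a later point of abscissa $a$ with $b-a$ maximal. They lie on vertical segments $\sigma$ and $\tau$, so $\gamma$ splits as $A,\sigma,B,\tau,C$. By maximality, $A$ lies in $x\le b$, $B$ lies in $a\le x\le b$, and $C$ lies in $x\ge a$. By general position, each piece touches its bounding lines only at its ends.

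The segments $\sigma$ and $\tau$ point in the same direction. To see this, consider three disjoint crossings of the strip $a\le x\le b$: the last one made by $A$, the path $B$, and the first one made by $C$. They have the same vertical order on both sides of the strip. The third is not in the middle, since it avoids $\sigma$. The first is not in the middle, since it avoids $\tau$. So $B$ is in the middle, as required. Reflecting if necessary, we assume that both segments point up.

Extend $A$ to the right, $C$ to the left, and the reversal of $B$ in both directions, by horizontal rays. By induction these paths are tables over a large interval $J'$. With $u_1\in A(x)$, $u_2\in B(x)$, $u_3\in C(x)$ and $\lambda\in Z_{a,b}(x)$, put

$$\Delta=(1-\lambda)(y-u_1)(u_3-u_2)+\lambda(y-u_3)(u_2-u_1).$$

We find the zeros in $y$.

- If $x<a$, then $\lambda=0$ and $u_3-u_2$ is the length of $\tau$. So $\Delta$ increases in $y$ and vanishes at $u_1$. Likewise, if $x>b$ it increases and vanishes at $u_3$.
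- If $a<x<b$, the $u_i$ are distinct because $\gamma$ is simple. For $\lambda=0,\frac12,1$, the unique zero is $u_1,u_2,u_3$ respectively.
- If $x=b$, then $u_1,u_2$ are the ends of $\sigma$, and $u_3$ lies outside $\sigma$. For $\lambda=1$ the zero is $u_3$. For $\lambda\in[0,\frac12]$, the values of $\Delta$ at $u_1$ and $u_2$ are $\lambda(u_1-u_3)(u_2-u_1)$ and $(1-2\lambda)(u_3-u_2)(u_2-u_1)$. These have weakly opposite signs and are not both zero. The unique zero therefore stays in $\sigma$ and moves continuously from $u_1$ to $u_2$. The case $x=a$ is symmetric.

The zero set is exactly $\gamma$, and Lemma 1 applies. Each split uses up two vertical segments and adds $O(1)$ players. $\square$

It remains to add rectangles. Using two copies of $H_1$, the table

$$-L+2LH_0-(L-\theta)H_1(1-H_1)$$

jumps from $-L$ to $L$ at $0$, and has a spike down to $\theta$ at $1$. Its inverse is $\{0\}$ for $x<\theta$ and $\{0,1\}$ for $x\ge\theta$. Multiplying by a mirrored version gives a table $O$ that is $\{0,1\}$ on a chosen closed interval and $\{0\}$ elsewhere.

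Let $F$ be the table of a player with gain zero, which is its whole range, or let $F$ be a constant. The multilinear combination $(1-O)T+OF$, which uses each of the three tables once, adds an arbitrary rectangle to $T$. If all heights lie in $(0,1)$, a last use of Lemma 1 makes the root's range $[0,1]$. We have proved:

**Theorem 4** *Let $S\subset[0,1]\times(0,1)$ be the union of $r$ closed axis-parallel rectangles, possibly degenerate, and a simple rectilinear path in general position. Suppose the path has $\ell$ segments, joins $v=0$ to $v=1$, and meets these lines only at its ends. Then $S$ is the table of a two-action tree game with $O(\ell+r)$ players and degree at most 5.*

**Corollary 5** *A compact set $S\subseteq[0,1]^2$ is a Hausdorff limit of tables of two-action tree games if and only if some connected subset of $S$ meets both $v=0$ and $v=1$.*

**Proof:** Browder (1960) proved that if $K$ is a cube and $\Phi:[0,1]\times K\to K$ is continuous, then $\{(v,p):\Phi(v,p)=p\}$ has a connected subset meeting $v=0$ and $v=1$. Applied to Nash's map, this shows that every table, on any graph, contains a continuum joining the two sides. A subsequence of such continua converges to a continuum in $S$.

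Conversely, the $\epsilon$-neighborhood of the connected subset, taken in $[0,1]\times(0,1)$, is connected and relatively open. It therefore contains a path as in Theorem 4. Add finitely many points that approximate $S$. $\square$

## 5 ARBITRARY CIRCUITS

Theorem 4 spends a few players on every segment. We now realize exponentially many segments with polynomially many players. The first task is to read the binary digits of the input. Let $s(x)$ be the parity of the integer nearest to $x$.

**Lemma 6** *Over $[0,2^n]$, the filled graph $\bar s$ is the table of a gadget with $O(n)$ players.*

**Proof:** Over $[0,2]$ it is $H_{1/2}-H_{3/2}$. Given one copy of a gadget for $[0,K]$, with $K$ even, we reach $[0,2K]$ with $O(1)$ more players.

Invert $\bar s-5(1-H_{1/4})+5H_{K-1/4}$ on $[0,K]$, obtaining a table $W(v)\subseteq[\frac14,K-\frac14]$ for $|v|<5$. It equals $\{\frac14\}$ for $v<0$ and $\{K-\frac14\}$ for $v>1$. For $z$ strictly between these two values, $z\in W(v)$ if and only if $v\in\bar s(z)$.

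Add a root with strategy $v\in[-2,3]$, parents playing $z\in W(v)$ and $\lambda\in Z_{-1,2}(v)$, and gain

$$(1-\lambda)(x-z)+2\lambda(z-K).$$

At $\lambda=0,\frac12,1$ this equals $x-z$, $(x+z-2K)/2$ and $2(z-K)<0$. Suppose that $x\in(\frac14,K-\frac14)\cup(K+\frac14,2K-\frac14)$.

- For $v<-1$ the gain is positive, and for $v>2$ it is negative.
- At $v=-1$ it is positive for $\lambda=0$ and negative for $\lambda\in[\frac12,1]$.
- At $v=2$ it has the strict sign of $x-K$ for $\lambda\in[0,\frac12]$, and is negative for $\lambda=1$.

None of these is an equilibrium. For $-1<v<2$, equilibrium means $z=x$ or $z=2K-x$. Since $s(2K-x)=s(x)$, the table equals $\bar s(x)$.

The remaining inputs are within $\frac14$ of $0$, $K$ or $2K$, where $s=0$. We correct them by multiplying by the filled indicator of $(\frac13,K-\frac13)\cup(K+\frac13,2K-\frac13)$. At the jumps of this indicator, the other factor is already $\{0\}$. $\square$

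Let $C$ be a nonnegative integer function on $\{0,\dots,N-1\}$, with $N\ge2$. Arguments outside the domain are moved to its nearest end. A table *weakly realizes* $C$ if it equals $\{C(\lfloor x\rfloor)\}$ at every noninteger $x\in[0,N]$. It *realizes* $C$ if it is the filled graph of $C(\lfloor x\rfloor)$ throughout $[0,N]$.

The table $\bar s(x/2^i+\frac32)$ weakly realizes digit $i$. Replacing AND by a product and NOT by $1-u$, and taking a weighted sum of the output bits, we weakly realize any function whose bits have Boolean *formulas* of polynomial size. At integers, the independent copies may produce spurious values. The next lemma removes them.

**Lemma 7** *From weak realizations of $j\mapsto C(2j)$ and $j\mapsto C(2j-1)$, we can realize $C$ with $O(\log N)$ more players.*

**Proof:** Feed the two gadgets the inputs $(x+\frac12)/2$ and $(x+\frac32)/2$, and call their outputs $u_0,u_1$. Then $u_0=C(2j)$ on the whole closed cell $[2j,2j+1]$, and $u_1=C(2j-1)$ on $[2j-1,2j]$.

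Output $(1-\lambda)u_0+\lambda u_1$, with a single $\lambda\in\bar s(x+\frac32)$. Inside a cell, $\lambda$ selects the correct value. At an integer, $u_0$ and $u_1$ are the two adjacent values and $\lambda$ ranges over $[0,1]$. $\square$

A circuit reuses intermediate values, which a tree cannot do directly. However, a formula can compare a proposed list of gate values with the true list, and inversion then locates the true list.

**Lemma 8** *The value of any gate of a Boolean circuit can be weakly realized by a gadget of polynomial size.*

**Proof:** List the gates $g_1,g_2,\dots$ in topological order. For input $j$, let $t_r(j)$ be the integer with binary digits $g_1(j)\cdots g_r(j)$, and let $t_0=0$. On $\{0,\dots,N2^r\}$ define

$$\rho_r(2^rj+t)=j+[\,t>t_r(j)\,],\qquad 0\le t<2^r.$$

Read the digits of $t$ as claimed gate values. Then $t>t_r(j)$ if and only if some gate's claimed value disagrees with the value computed from its claimed inputs, and the first such gate is claimed to be 1. This test has a formula of polynomial size. So do comparison, increment and decrement, and hence so do the bits of $\rho_r(2j)$ and $\rho_r(2j-1)$. Lemma 7 therefore realizes $\rho_r$.

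The function $\rho_r$ rises from $0$ to $N$ in unit steps, and its step from $j$ to $j+1$ occurs at $2^rj+t_r(j)+1$. Its inverse $R_r$ thus takes exactly this value on $(j,j+1)$. On that interval, $R_r-2R_{r-1}+1=g_r(j)$. $\square$

Now apply Lemma 8 to the output bits of circuits for $C(2j)$ and $C(2j-1)$, and use Lemma 7 once more. After repeating the end values of $C$ for one extra cell on each side, Lemma 1 lets us make the root's range $[0,1]$. No player has more than three parents. The bit length of each new range is at most the sum of those of its inputs plus a polynomial, so all payoffs have polynomial length.

**Theorem 9** *Given $N$ and $M$ in binary and a circuit $C:\{0,\dots,N-1\}\to\{1,\dots,M-1\}$, one can construct in polynomial time a two-action tree game of degree at most 4 whose table is exactly the filled graph of $v\mapsto C(\lfloor Nv\rfloor)/M$.*

## 6 TABLES AS ORACLES

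By Theorem 9, the designer of a game may treat step functions as primitives. We now examine how far this goes.

An *oracle game* has a *core* graph of players with range $[0,1]$. Each player $V$ owns step functions $f_{V,i}:[0,1]\to[0,1]$, given by an oracle, whose jump points and values are multiples of $2^{-m}$. Its gain is an explicit multilinear polynomial, with rational coefficients in $[-1,1]$, in its neighbors' strategies and in variables $y_{V,i}$. An equilibrium is a pair $(p,y)$ with $y_{V,i}\in\bar f_{V,i}(p_V)$ in which every player best responds. When the functions are given by circuits, Theorem 9 turns this into an ordinary game, which is a tree game if the core is a tree.

Call an oracle game *$k$-branched* if its core is a tree with at most $k$ leaves and each player owns at most $k$ functions. The number of core players is not restricted.

The *bijection problem* presents $F:[N+1]\to[N]$ and $G:[N]\to[N+1]$, and asks for an $i$ with $G(F(i))\ne i$ or a $j$ with $F(G(j))\ne j$. It lies in PPAD, also relative to an oracle. A *black-box reduction* from it supplies, for each $N$:

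- a core, its gains and a precision $m$, of total size $\mathrm{polylog}\,N$ with $m$ in unary;
- for each oracle bit, a decision tree of depth $\mathrm{polylog}\,N$ over $(F,G)$ that computes it;
- for each $(p,y)$, a decision tree of such depth that outputs a solution whenever $(p,y)$ is an equilibrium.

We will rule this out by proving the existence of equilibria in $T_2(\alpha)$. This is bounded arithmetic with an oracle $\alpha$. It allows polynomial-time computation, and induction on any fixed formula whose quantifiers range over numbers of polynomial length. We use two published facts.

**(A)** If $T_2(\alpha)$ proves a bounded statement, its instances with $n$-bit parameters have constant-depth Frege proofs of size $2^{\mathrm{poly}(n)}$ (Paris and Wilkie 1985; Krajíček 1995, Chapter 9).

**(B)** For each fixed depth, Frege refutations of the existence of a bijection from $[N+1]$ to $[N]$ have size $\exp(N^{\Omega(1)})$ (Pitassi, Beame and Impagliazzo 1993; Krajíček, Pudlák and Woods 1995).

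A *walk* is a finite linear order with labels, where the elements, order and labels are defined by bounded formulas with number parameters. Induction on the numerical codes of elements shows that every nonempty definable subset has a first and a last element. So we may argue by induction along a walk. What we may not do is define a walk by unbounded recursion, and this is the difficulty in the next lemma.

**Lemma 10** *The following is provable in $T_2(\alpha)$. Let $I,J$ be walks with integer heights $f,g\in[0,L]$ that start at $0$, end at $L$, and change by at most 1 per step. Then there is a walk of pairs $(s,t)$, from the first elements to the last, on which $|f(s)-g(t)|\le3$ and each coordinate moves at most one position per step. Its defining formulas depend only on those of the input.*

**Proof:** We first break ties. Let $M$ exceed twice every code plus one. Give $s\in I$ the height $Mf(s)+2s$ and $t\in J$ the height $Mg(t)+2t+1$. Add to both walks a first point at height $-1$ and a last point at height $M(L+1)$. Subdivide into unit steps, labeling each new point by the preceding original point, or by the first if there is none. Points of equal height have labels with $|f-g|\le3$. So it suffices to climb at equal heights, given that all steps are $\pm1$ and each level has at most one turning point of $I$ and $J$ together.

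Form a graph on the pairs of equal height. Its edges are pairs consisting of a step of $I$ and a step of $J$ between the same two levels. Direct an edge upward if its steps both ascend or both descend, and downward otherwise. Since two turning points never share a level, each vertex has at most one incoming and one outgoing edge.

An *$[a,b]$-crossing* is an interval of a walk with ends at levels $a$ and $b$ and all other points strictly between. A *box* is a product of $[a,b]$-crossings of $I$ and $J$. Its only vertices at levels $a$ and $b$ are its low and high *corners*. We direct a box by the same rule as an edge. No edge in a box leaves its final corner.

A *trap* is a product of two intervals such that, for some $c<d$, one has both ends at level $c$ and stays in $[c,d)$, while the other has both ends at level $d$ and stays in $(c,d]$. A vertex in a trap is interior to both intervals. Hence no path enters or leaves a trap, and a trap inside a box contains neither corner. Let $P(B)$ be the set of edges of the box $B$ that lie in no trap inside $B$. This is a bounded definition.

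We next divide $B$ into *parts*. If $b-a\ge2$, let $B^-$ be the $[a,b-1]$-box in $B$ with the same low corner, and $B^+$ the $[a+1,b]$-box in $B$ with the same high corner. If $b-a=2$, these are the two edges of $B$. If $b-a\ge3$, read both crossings from their low ends. There are two cases.

1. *One crossing visits $b-1$ before its last visit to $a+1$.* It then contains the only turning points at these two levels, and splits at them into three crossings. The other crossing is an $[a+1,b-1]$-crossing with one step added at each end. The two middle crossings form a third part $B^0$, directed opposite to $B$, which joins the high corner of $B^-$ to the low corner of $B^+$. Every edge of $B$ lies in exactly one part.

2. *Neither does.* Then $B^-\cap B^+$ is both the upper part of $B^-$ and the lower part of $B^+$. An edge in neither $B^-$ nor $B^+$ has one coordinate before its last visit to $a+1$ and the other after its first visit to $b-1$. It therefore lies in a trap inside $B$, with $c=a+1$ and $d=b-1$.

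Order the parts in the direction of $B$. Say that $B$ *puts $e$ before $e'$* if $e\in P(B')$ and $e'\in P(B'')$ for a part $B'$ and a later part $B''$, and no part has both edges in its set $P$. Define $e\prec_Be'$ to mean that some box contained in $B$ puts $e$ before $e'$. This too is a bounded definition.

We claim that $P(B)$, ordered by $\prec_B$, is a directed path between the corners of $B$, obtained by joining the paths of its parts. We use induction on $b-a$, the case of a single edge being trivial.

The paths of the parts do join into a directed path between the corners. In case 2 they overlap exactly in $P(B^-\cap B^+)$, which by induction is an end segment of each. The joined path meets no trap inside $B$, so it lies in $P(B)$. Conversely, an edge of $P(B)$ lies in some part and in no trap of that part, so it is on the joined path.

Write $<$ for the order of the joined path. If $e<e'$, then either $B$ puts $e$ before $e'$, or both edges are on the path of one part and induction applies. So $e\prec_Be'$.

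Conversely, suppose that $B'\subseteq B$ puts $e$ before $e'$, with $e,e'\in P(B)$. If $B'=B$, then $e<e'$. Otherwise $B'$ has smaller height, and induction gives a directed path from $e$ to $e'$ inside $B$. Outgoing edges are unique and none in $B$ leaves the final corner, so induction along this path gives $e<e'$.

This proves the claim. The whole of $I\times J$ is a box, and its path is the required walk. $\square$

For a small power of two $\delta$, make each oracle function continuous by interpolating linearly within distance $\delta$ of its jumps. Let $D_V(p)$ be the resulting gain. Define the *error* of $V$ as the distance from $p_V$ to the point of $[0,1]$ nearest to $p_V+D_V(p)$. A *$\delta$-solution* is a profile in which all errors are at most $\delta$.

**Lemma 11** *For fixed $k$, $T_2(\alpha)$ proves that every $k$-branched oracle game has a $\delta$-solution of polynomial bit length, whenever $\delta$ is below $2^{-m-1}$ and below a constant depending on $k$.*

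**Proof:** Constants in $O(\cdot)$ depend only on $k$. Root the core and give the root a dummy child, which it ignores. For $V$ at distance $h$ from the root, let $\eta_V=\delta^{3(h+1)}$.

For each $V$ we build a walk of *states*. A state assigns strategies to the subtree rooted at $V$, with $V$ playing $v$, and assigns a value $w$ to the child of $V$. We require that:

- $w$ starts at $0$ and ends at $1$;
- $v$ and $w$ change by at most $\eta_V$ per step;
- $V$ has error at most $\delta/2$, and the rest of its subtree has error at most $\delta$.

Any state of the root's walk is then a $\delta$-solution.

Put $\eta=\delta^3\eta_V$. If $V$ has no parent, let $v$ run from $0$ to $1$ in steps of $\eta$. If it has one parent, take that parent's walk. If it has several, merge their walks by Lemma 10 with heights $\lfloor v/\eta\rfloor$, and keep the first parent's value of $v$. This raises the other parents' errors by $O(\eta)$, leaving them at most $\delta$.

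In each state, $D_V$ is an affine function of $w$. Prolong the walk at its first state, where $v=0$, with a shift $c$ that falls from a large constant to $0$ in steps of $\eta$. Prolong it at its last state, where $v=1$, with $c$ falling from $0$ to a large negative constant. Elsewhere let $c=0$.

Let $E(w)=D_V+c$. Both $E(0)$ and $E(1)$ start positive, end negative, and change by $O(\eta/\delta)$ per step. Whenever $|E(w)|\le\delta/2$, the error of $V$ is at most $\delta/2$.

If some state has $|E(0)|,|E(1)|\le\delta/2$, keep that state and let $w$ run from $0$ to $1$.

Otherwise $E(0)$ and $E(1)$ never change sign in the same step. Take the states strictly between the last one where both are positive and the next one where neither is. On this interval the same one of the two is positive throughout, and $|E(0)-E(1)|>\delta/2$. The zero $w$ of $E$ therefore lies in $[0,1]$ and moves by $O(\eta/\delta^2)$ per step. It begins within that distance of one end of $[0,1]$ and finishes within that distance of the other. Round it to multiples of $\eta$, move its first and last values to those ends, and reverse the walk if necessary. All three requirements hold.

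Finally, we check that fixed formulas suffice. Lemma 10 is used $O(k)$ times, and the rest of the core consists of $O(k)$ chains of players with one parent. Along a chain, each walk is either explicit or an interval of the preceding walk prolonged by two explicit pieces, possibly reversed. It is thus specified by a list of polynomial length, recording for each player the case, the chosen elements with their states, and the direction. Its elements come from the walk entering the chain or from the explicit pieces, and their states are computed in polynomial time from the list and the entering states. The existence of a correct list for the first $j$ players is a fixed bounded formula, to which we apply induction on $j$. $\square$

To pass to exact equilibria we use the following lemma, which need not be formalized. Its first step is the corner argument of Kearns et al. (2001, Lemma 6).

**Lemma 12** *Consider variables confined to compact rational intervals, subject to constraints $\Delta\le0$, $\Delta\ge0$ or $\Delta=0$. Suppose each $\Delta$ is a rational multilinear polynomial in a bounded number of variables, and the incidence graph of variables and constraints is a forest. Let $S(e)$ be the system with all constraints and interval bounds relaxed by $e$. There is a polynomial $\pi$ such that, if the system has description length $b$ and $S(\delta)$ is solvable for some $0<\delta\le2^{-\pi(b)}$, then $S(0)$ is solvable.*

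**Proof:** Call a number *$h$-simple* if it is $A(\delta)/B(\delta)$ for integer polynomials $A,B$ whose coefficients have absolute sum at most $2^h$. If we solve $\Delta=\pm\delta$ for a variable with nonzero coefficient, and the other variables are $h_i$-simple, the solution is $(O(b)+\sum h_i)$-simple.

Root each component at a variable. We claim that the values of a variable that extend to a solution on its subtree form a finite union of closed intervals, with $O(bn')$-simple endpoints, where $n'$ counts the variables of the subtree. Indeed, fix a constraint just below the variable, and one such interval for each of its other variables. The extremes of $\Delta$ on this box occur at corners. So every endpoint is either an interval bound or a solution of $\Delta=\pm\delta$ at a corner.

Now give each root such an endpoint and work downward. For each constraint, some box contains a solution. Either a corner satisfies the constraint, or two adjacent corners have $\Delta>\delta$ and $\Delta<-\delta$, and we solve $\Delta=\delta$ on the edge between them. This yields a solution of $S(\delta)$ whose coordinates are $\mathrm{poly}(b)$-simple.

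Replace $\delta$ by a variable $e$ in these expressions. Each inequality of $S(e)$ becomes a sign condition on a ratio of integer polynomials, whose coefficients have absolute sum at most $2^h$ with $h=\mathrm{poly}(b)$. A nonzero polynomial of this kind has no root in $(0,2^{-h})$, since its lowest term dominates. Taking $\pi(b)>h$, all signs are constant on $(0,\delta]$. So $S(e)$ is solvable throughout that interval, and compactness gives a solution of $S(0)$. $\square$

Given a $\delta$-solution $p$, form such a system as follows. If $p_V$ is within $\delta$ of a multiple $q$ of $2^{-m}$, confine $V$ to $q$ and $y_{V,i}$ to $\bar f_{V,i}(q)$. Otherwise confine $V$ to its closed grid cell and $y_{V,i}$ to the value on that cell. Require $\Delta_V\le0$ if $V$ is confined to $0$, $\Delta_V\ge0$ if it is confined to $1$, and $\Delta_V=0$ otherwise.

The incidence graph is two copies of the core with pendant vertices added, and $p$ gives a solution of $S(\delta)$. So for $\delta=2^{-\mathrm{polylog}\,N}$ small enough, the oracle values next to $p$ determine an exact equilibrium.

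Suppose now that a black-box reduction existed. By Lemma 11 and (A), the disjunction over $p$ of "$p$ is a $\delta$-solution" has constant-depth proofs of size $2^{\mathrm{polylog}\,N}$. Substitute the reduction's decision trees for the oracle bits.

For each $p$, a single decision tree of depth $\mathrm{polylog}\,N$ tests whether $p$ is a $\delta$-solution and, if so, passes to an exact equilibrium, decodes it, and queries the resulting violation. Every accepting branch contradicts an axiom saying that $F$ and $G$ are mutually inverse. Each disjunct is therefore refuted from these axioms in constant depth and size $2^{\mathrm{polylog}\,N}$. The bits of $F$ and $G$ are disjunctions of the variables "$i$ is matched to $j$", so we obtain a refutation that contradicts (B).

**Theorem 13** *For every fixed $k$, there is no black-box reduction from the bijection problem to finding an exact equilibrium of a $k$-branched oracle game. In particular, the latter problem is not PPAD-hard under black-box reductions.*

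## 7 EXTENSIONS

**Choosing Among Equilibria.** Given a Boolean formula, use Theorem 9 to build a table that is $\frac34$ on the cells of $[\frac12,1]$ encoding satisfying assignments, and $\frac14$ elsewhere. Let the receiving player $V$ have gain $2u-1$. If the formula is unsatisfiable, $v=0$ in every equilibrium. Otherwise some equilibrium has $v\ge\frac12$.

Attach a leaf whose payoff is $v$. Its best payoff over exact equilibria is then NP-hard to approximate within any additive error below $\frac14$, on trees of degree 4. So the algorithm of Elkind et al. (2007) for meeting payoff thresholds does not extend to all bounded-degree trees unless P = NP.

**Cores with Cycles.** Theorem 13 depends on acyclicity, as the sampling argument of Daskalakis et al. (2009) shows. Color the grid $\{0,\dots,N-1\}^2$ with the vectors $(1,0)$, $(0,1)$ and $(-1,-1)$. Use the first on the left side, the second on the rest of the bottom, and the third on the rest of the boundary. Finding a unit square with all three colors is PPAD-complete (Chen and Deng 2009).

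Let two players choose $x,y\in[0,N-1]$. For each of the sixteen offsets $o=\frac1{32},\frac3{32},\dots,\frac{31}{32}$, one core player computes $a=\lfloor x+o\rfloor$ by inversion. Two pairs of players, as in Lemma 1, compute the coordinates of the color at $(a,\lfloor y+o\rfloor)$ as step functions of $Na+y+o$. The first two players have the two coordinate sums as their gains.

At most two samples fall on jumps, and the others lie in one unit square. If those others miss a color, their sum has a coordinate of absolute value at least $14/3>2$. The corresponding player must then sit on the boundary toward which that coordinate points. But no color on that boundary points outward, a contradiction. So one fixed core is PPAD-hard under black-box reductions.

**Open Questions.** We do not know whether general position can be dropped from Theorem 4, or whether degree 5 is needed there. We also do not know whether Theorem 13 holds for cores with polynomially many leaves, since each use of Lemma 10 adds quantifier alternations. A black-box hardness proof for oracle games on trees would have to exploit an unbounded number of such branchings.
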